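\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\title{Errors-in-variables regression under interlaced strong mixing:
Prewhitening doubles the critical mixing exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how slowly $p$ nonstationary observations in $\mathbb{R}^d$ may mix before total least squares loses its root-$p$ rate.
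The data have uniformly integrable moments of order $2r>4$, and the strong mixing coefficient, taken over all pairs of separated sets as in Qiu, Chen and Chen (2026), satisfies $\alpha(k)=O(k^{-d\kappa r/(r-1)})$.
Those authors need at least $\kappa=(r-1)/(r-2)$.
For a nondegenerate design, we show that the unprewhitened estimator is root-$p$ consistent when $\kappa\ge1/2$.
For smaller $\kappa$ its error is $o_P(p^{-\kappa})$, which no estimator can improve in the worst case.
Prewhitening by the true covariance matrix, whose eigenvalues are assumed bounded away from zero, guarantees the root-$p$ rate if and only if $\kappa\ge1$, and consistency if and only if $\kappa\ge1/2$; we find its worst-case rate in between.
If the local covariances stabilize and the kernel has an integrable Fourier transform, kernel based inference without prewhitening is also valid down to $\kappa=1/2$.
The main tool is a sharp moment inequality for quadratic forms that restricts only the spectral norm of the matrix.
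\end{abstract}

\section{Introduction}
Total least squares is the standard estimator for a regression whose covariates are measured with error, and its theory for independent observations goes back to \citet{Gleser}.
In the detection and attribution of climate change the observations are dependent in space and time, and it is customary to prewhiten them first \citep{AS}.
Recent work chooses the weighting matrix to minimize the asymptotic variance \citep{LCYZ,LL}.
\citet{Pesta} studied the unweighted estimator for mixing sequences.

\citet{QCC} compared the prewhitened and unprewhitened estimators for random fields that need not be stationary.
With moments of order $4+2\delta$ and sites in $\mathbb{R}^d$, they assume
\begin{equation}\label{eq:old}
\sum_{k\ge1}k^{(1+2/\delta)d-1}\alpha(k)<\infty .
\end{equation}
Two features of their assumptions prompt our study.
First, \eqref{eq:old} comes from the central limit theorem of \citet{JP}, which, like that of \citet{Bolt}, only needs mixing coefficients in which one of the two index sets is small.
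The coefficient $\alpha(k)$ of \citet{QCC} is instead a supremum over all pairs of sets at distance at least $k$, known as the interlaced coefficient.
One may ask how far \eqref{eq:old} can be relaxed for this coefficient.
Second, their conditions for the prewhitened estimator are placed on the whitened data.
This leaves open which estimator tolerates more dependence in the data actually observed.

Existing limit theory does not answer these questions.
The optimality results of \citet{DMR} concern the coefficient between past and future.
For stationary fields, interlaced strong mixing is equivalent to the decay of maximal correlations \citep{B93}, and then no rate is needed for normality \citep{B92}.
The nonstationary theorems of \citet{Pel} and \citet{BT} need no rate either, but they assume a maximal correlation below one.
We assume neither stationarity nor a bound on maximal correlations, and a rate then turns out to be necessary.

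In this paper we find the exact worst-case rates of both estimators, which are listed in Table \ref{tab}.
Section \ref{sec:main} gives the upper bounds (Theorems \ref{thm:un} and \ref{thm:pre}), based on an inequality for quadratic forms (Theorem \ref{thm:quad}).
It then gives matching lower bounds, for all estimators in Theorem \ref{thm:low} and for the prewhitened estimator in Theorem \ref{thm:lowpre}.
For instance, with five moments in the plane, \eqref{eq:old} asks for $\sum k^9\alpha(k)<\infty$.
The sharp polynomial requirements for the root-$p$ rate are $\alpha(k)=O(k^{-5/3})$ without prewhitening and $\alpha(k)=O(k^{-10/3})$ with it.
Section \ref{sec:inf} extends normality and kernel variance estimation to the first of these thresholds (Theorems \ref{thm:clt} and \ref{thm:hac}).
It also identifies what the exponent in \eqref{eq:old} is needed for (Example \ref{ex}).
Appendices \ref{app:lem}--\ref{app:inf} contain the proofs.

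\begin{table}[ht]
\centering
\caption{Worst-case estimation errors under Conditions \ref{c:mom}--\ref{c:mix}. The last row also assumes $\inf_p\lambda_{\min}(\Sigma)>0$. Assumption \eqref{eq:old} implies Condition \ref{c:mix} with $\kappa=1+1/\delta$.}
\label{tab}
\begin{tabular}{lccc}
\toprule
 & $0<\kappa<1/2$ & $1/2\le\kappa<1$ & $\kappa\ge1$\\
\midrule
Unprewhitened, $\hat\beta(I_p)$ & $o_P(p^{-\kappa})$ & $O_P(p^{-1/2})$ & $O_P(p^{-1/2})$\\
Prewhitened, $\hat\beta(\Sigma^{-1})$ & inconsistent & $o_P(p^{1/2-\kappa})$ & $O_P(p^{-1/2})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Main results}\label{sec:main}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\xi\|_q=(E|\xi|^q)^{1/q}$, and $\preceq$ for the positive semidefinite order.
Constants $c,C>0$ may change from line to line and never depend on $p$.

Let $(X_i,\cE_i)\in\mathbb{R}^m\times\mathbb{R}^{m+1}$, $i\ge1$, be true covariates and errors attached to sites $s_i\in\mathbb{R}^d$, with $m$ and $d$ fixed.
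The last coordinate $\varepsilon_i$ of $\cE_i$ is the response error.
Stack the first $p$ of these vectors as the rows of $X$ and $\cE$.
We observe
\[
W=(Z,y)=X\cB+\cE,\qquad \cB=(I_m,\beta).
\]
Let $\Lambda\succeq0$ be the known error variance ratio matrix, $\Psi=\diag(\Lambda,1)$, and $\Sigma$ the covariance matrix of $(\varepsilon_1,\dots,\varepsilon_p)^T$.
The total least squares estimator with weighting matrix $A$ is
\[
\hat\beta(A)=(Z^TAZ-\hat\lambda\Lambda)^{-1}Z^TAy,\qquad
\hat\lambda=1/\lambda_{\max}\{(W^TAW)^{-1}\Psi\}.
\]
Each rate stated for $\hat\beta(A)$ includes the claim that it is well defined with probability tending to one.
For a set $I$ of indices, let $\sigma(I)$ be generated by $\{(X_i,\cE_i):i\in I\}$.
Define
\[
\alpha(k)=\sup|P(G_1\cap G_2)-P(G_1)P(G_2)|,
\]
where $G_1\in\sigma(I)$, $G_2\in\sigma(J)$, and $I,J$ range over all sets whose sites are at distance at least $k$.

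\begin{condition}\label{c:mom}
(i) For some $r>2$, the variables $\|X_i\|^{2r}$ and $\|\cE_i\|^{2r}$, $i\ge1$, are uniformly integrable; and
(ii) $E(\cE\mid X)=0$ and $\var(\operatorname{vec}\cE\mid X)=\Psi\otimes\Sigma$ for every $p$.
\end{condition}

\begin{condition}\label{c:des}
As $p\to\infty$, $E(X^TX)/p\to Q_0$, which is positive definite, and $\tr(\Sigma)/p\to\tau_1>0$.
\end{condition}

\begin{condition}\label{c:mix}
(i) Distinct sites are at distance at least $\rho_0>0$; and
(ii) $\alpha(k)\le C_0k^{-d\theta}$ for all integers $k\ge1$, where $\theta>0$.
We put $\kappa=\theta(1-1/r)$.
\end{condition}

With $r=2+\delta$, Conditions \ref{c:mom}, \ref{c:des} and \ref{c:mix}(i) are among the assumptions of the non-Gaussian Theorem 4 of \citet{QCC}, and Condition \ref{c:mix}(ii) replaces \eqref{eq:old}.
We do not require that the first four moments be Gaussian, that the variance of the estimating function converge, or that the whitened data satisfy any condition.

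\begin{theorem}\label{thm:un}
Assume Conditions \ref{c:mom}--\ref{c:mix}.
Let $A=A_p$ be nonrandom positive definite matrices with bounded condition numbers, for example $A=I_p$.
Then $\hat\beta(A)-\beta=O_P(p^{-1/2})$ if $\kappa\ge1/2$, and $\hat\beta(A)-\beta=o_P(p^{-\kappa})$ if $\kappa<1/2$.
\end{theorem}

The matrix $A$ may be dense, so $A^{1/2}W$ need not be mixing.
We therefore study $W^TAW$ directly.
Call a family $(\xi_i)$ \emph{local} if each $\xi_i$ is a function of the field at the site $s_i$.

\begin{theorem}\label{thm:quad}
Assume Condition \ref{c:mix}, and let $r>2$.
For real local families $\xi=(\xi_i)_{i\le p}$ and $\zeta=(\zeta_i)_{i\le p}$ and any nonrandom symmetric matrix $A$,
\[
E|\xi^TA\zeta-E(\xi^TA\zeta)|\le C\|A\|\,(p^{1/2}+p^{1-\kappa})\max_i\|\xi_i\|_{2r}\max_i\|\zeta_i\|_{2r},
\]
where $C$ depends only on $d,\rho_0,C_0,\theta$ and $r$.
\end{theorem}

For $\kappa\ge1/2$ this is the order that the inequality of \citet{Whittle} gives, in terms of $\|A\|$, for independent variables.
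For $\kappa<1/2$ the exponent $1-\kappa$ cannot be lowered, by Theorem \ref{thm:low} below.

We next turn to prewhitening.
We take $\Sigma$ as known, which corresponds to an unlimited ensemble of replicate errors.

\begin{theorem}\label{thm:pre}
Assume Conditions \ref{c:mom}--\ref{c:mix} and $\inf_p\lambda_{\min}(\Sigma)>0$.
Then $\hat\beta(\Sigma^{-1})-\beta=O_P(p^{-1/2})$ if $\kappa\ge1$, and $\hat\beta(\Sigma^{-1})-\beta=o_P(p^{1/2-\kappa})$ if $1/2\le\kappa<1$.
\end{theorem}

\subsection{Sharpness via a lower bound for all estimators}
In the lower bounds and in Example \ref{ex}, we take $m=1$, $\Lambda=1$, any $d\ge1$ and $r>2$, and any separated sites with $\|s_i\|\le Ci^{1/d}$.
The lattice $\mathbb{Z}^d$, listed by increasing norm, is one choice.

\begin{theorem}\label{thm:low}
Let $0<\kappa<1/2$, and let $\eta_p\to0$ be positive numbers.
There is a family of models satisfying Conditions \ref{c:mom}--\ref{c:mix}, all with $\Sigma=I_p$ and the same law of $(\varepsilon_i)_{i\ge1}$, with the following property.
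For every sequence of possibly randomized estimators $\tilde\beta_p$, some fixed member of the family has
\[
\limsup_{p\to\infty}P(|\tilde\beta_p-\beta|>\eta_pp^{-\kappa})\ge1/3 .
\]
\end{theorem}

Thus an estimator that is root-$p$ consistent in every model satisfying Conditions \ref{c:mom}--\ref{c:mix} exists if and only if $\kappa\ge1/2$, and $\hat\beta(I_p)$ has the best rate below this threshold.
The law of the response errors is common to the family, so an independent ensemble of replicate response errors, of any size, does not help.

\subsection{Sharpness for the prewhitened estimator}

\begin{theorem}\label{thm:lowpre}
Let $0<\kappa<1$, and let $\eta_p\to0$ be positive numbers.
There is a model satisfying Conditions \ref{c:mom}--\ref{c:mix}, with $\Sigma\succeq I_p$, in which $p^{1/2}\{\hat\beta(I_p)-\beta\}\to_dN(0,2)$, while:

(i) if $\kappa\ge1/2$, then $P\{|\hat\beta(\Sigma^{-1})-\beta|>\eta_pp^{1/2-\kappa}\}\to1$;

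(ii) if $\kappa<1/2$, then $\hat\beta(\Sigma^{-1})-\beta$ converges in distribution to the standard Cauchy law.
\end{theorem}

In this model, each block of observations receives a common shock with small probability.
Almost surely only finitely many shocks occur, but their possibility gives $\Sigma$ large eigenvalues in the direction of the covariate.
Prewhitening then removes most of the signal and almost none of the measurement noise.
In particular $X^T\Sigma^{-1}X/p\to0$, a case that \citet{QCC} exclude by their Condition 4.
By Theorem \ref{thm:un}, capping the large eigenvalues of $\Sigma$ at a constant before inverting it restores the rate of $\hat\beta(I_p)$.

\section{Extension to statistical inference}\label{sec:inf}
Let $Z_i^T$ be the $i$-th row of $Z$.
The estimating function of $\hat\beta(I_p)$ is the sum of the centered vectors $g_i=(y_i-Z_i^T\beta)(Z_i+y_i\Lambda\beta)$.
Under slow mixing, rare events may dominate the variance of this sum, so we work with covariances at a bounded distance.
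Put
\begin{equation}\label{eq:VL}
V_{p,L}=\frac1p\sum_{i,j=1}^pw_L(s_i-s_j)E(g_ig_j^T),\qquad w_L(x)=\prod_{l=1}^d(1-|x_l|/L)_+ .
\end{equation}

\begin{condition}\label{c:loc}
For each integer $L\ge1$, $V_{p,L}$ converges as $p\to\infty$.
\end{condition}

\subsection{Asymptotic normality}

\begin{theorem}\label{thm:clt}
Assume Conditions \ref{c:mom}--\ref{c:loc} with $\kappa\ge1/2$, and let $Q=(I_m+\Lambda\beta\beta^T)Q_0$.
Then $V=\lim_L\lim_pV_{p,L}$ exists and
\[
p^{1/2}\{\hat\beta(I_p)-\beta\}\to_dN\{0,Q^{-1}V(Q^{-1})^T\}.
\]
If $\kappa\ge(r-1)/(r-2)$, then also $\var(p^{-1/2}\sum_{i\le p}g_i)\to V$.
\end{theorem}

The proof works along subsequences, and every subsequence has a further one along which Condition \ref{c:loc} holds.
Hence the normal limit in Theorem 4 of \citet{QCC}, which is expressed through $V_g=\lim\var(p^{-1/2}\sum g_i)$, remains true when \eqref{eq:old} is weakened to $\alpha(k)=O(k^{-(1+2/\delta)d})$.
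For that formulation the exponent cannot be lowered.

\begin{example}\label{ex}
For each $\kappa<(r-1)/(r-2)$, Appendix \ref{app:low} constructs a model satisfying Conditions \ref{c:mom}--\ref{c:loc} with $\Sigma=I_p$, $Q=2$, $V=12$ and $V_g=13$.
The limit of $p^{1/2}\{\hat\beta(I_p)-\beta\}$ is $N(0,3)$, whereas the formula based on $V_g$ gives $N(0,13/4)$.
\end{example}

\subsection{Kernel estimation of the limiting covariance}
The kernel estimator converges to $V$, whether or not $V=V_g$.
Let $\hat g_i$ be $g_i$ with $\beta$ replaced by $\hat\beta(I_p)$, and let
\[
\hat V=\frac1p\sum_{i,j=1}^p\cK\{(s_i-s_j)/h_p\}\,\hat g_i\hat g_j^T .
\]

\begin{theorem}\label{thm:hac}
Assume Conditions \ref{c:mom}--\ref{c:loc} with $\kappa\ge1/2$.
Let $\cK(x)=\int\cos(u^Tx)f(u)\,du$, where $f\in L^1(\mathbb{R}^d)$ is real and $\int f=1$.
If $h_p\to\infty$ and $h_p=o(p^{1/d})$, then $\hat V\to_PV$.
\end{theorem}

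Since $(Z^TZ-\hat\lambda\Lambda)/p\to_PQ_0$, the usual sandwich confidence region has asymptotically exact coverage whenever $V$ is nonsingular.
Theorem 6 of \citet{QCC} needs \eqref{eq:old}, twice as many moments, and $h_p=o(p^{1/(2d)})$.
On the other hand, it allows discontinuous kernels, which our class, modelled on that of \citet{dJD}, excludes.

\appendix
\section{Useful lemmas on random splitting}\label{app:lem}
Appendices \ref{app:lem} and \ref{app:quad} use only Condition \ref{c:mix}.
Their constants depend only on $d,\rho_0,C_0,\theta$ and the moment orders.
Pairing a field with an independent copy at most doubles $\alpha(k)$ \citep[Section 5]{B05}, so we may symmetrize freely.
Random splitting of the index set is familiar from the theory of maximal correlations \citep{B92,BS}.
We combine it with the squaring of tail probabilities due to \citet{HJ}, and with the Mazur map, in the spirit of \citet{Mat}.

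Fix an integer $k\ge1$ and put $N=k^d$.
Partition $\mathbb{R}^d$ into cubes of side $k$ indexed by $b\in\mathbb{Z}^d$, and let $b(i)$ index the cube containing $s_i$.
Each cube contains at most $CN$ sites.
Write $b\sim b'$ if $\max_l|b_l-b'_l|\le1$.
Let $\omega=(\omega_b)$ be independent fair signs, independent of the field, and define
\[
\chi_i=\prod_{b\sim b(i)}\frac{1+\omega_b}2,\qquad I(\omega)=\{i\le p:\chi_i=1\},\qquad\pi_0=E\chi_i=2^{-3^d}.
\]
The sites of $I(\omega)$ and $I(-\omega)$ are at distance at least $k$.

An \emph{adapted polynomial} is a polynomial $F(\omega)$ of degree at most $D=2\cdot3^d$, with random coefficients in a finite dimensional normed space, such that $F(\omega)$ is $\sigma(I(\omega))$-measurable for each fixed $\omega$.
Denote the norm by $\|\cdot\|_*$, and put
\[
\bar F=E_\omega F,\qquad \Gamma_b^2=E_\omega\big\|F|_{\omega_b=1}-F|_{\omega_b=-1}\big\|_*^2 .
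\]
For $\nu\ge2$, the \emph{$\nu$-norm} on a finite product of Euclidean spaces is $\|x\|_*=(\sum_\ell\|x_\ell\|^\nu)^{1/\nu}$.

\begin{lemma}\label{lem:split}
Let $F$ be an adapted polynomial and $t>0$.

(i) For a constant $K$ depending only on $d$,
\[
P(\|\bar F\|_*>Kt)\le2\max_\omega P\{\|F(\omega)\|_*>t\}^2+2\alpha(k)+P(\max_b\Gamma_b>t).
\]

(ii) Suppose that the norm is a $\nu$-norm and that $F(\omega)$ has a symmetric law for each fixed $\omega$.
For a constant $K'$ depending only on $\nu$,
\[
P(\|\bar F\|_*>K't)\le6\alpha(k)+13P(\|F-\bar F\|_*>t),
\]
where the last probability also averages over $\omega$.
\end{lemma}

\begin{proof}
(i) We use two known facts about a real multilinear polynomial $f=\sum_Sc_S\prod_{b\in S}\omega_b$ of degree at most $D$ and variance one.
If $\max_b\sum_{S\ni b}c_S^2\le\tau$, then replacing the signs by independent standard normal variables changes the distribution function of $f$ by at most $C_D\tau^{1/(8D)}$ \citep[Theorem 2.1]{MOO}.
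With normal variables, $P(|f|\le x)\le C_Dx^{1/D}$ \citep[Theorem 8]{CW}.

Fix a realization of the field with $\|\bar F\|_*>Kt$ and $\max_b\Gamma_b\le t$.
Applying a norming functional of $\bar F$ to $F$ gives a real polynomial $f$ with $|f|\le\|F\|_*$, $E_\omega f>Kt$ and $\max_b\sum_{S\ni b}c_S^2\le t^2$.
If $\var_\omega f\le Kt^2$, then $P_\omega(|f|\le t)\le K/(K-1)^2$ by Chebyshev's inequality.
Otherwise the two facts, applied to $f/(\var_\omega f)^{1/2}$, give $P_\omega(|f|\le t)\le C_DK^{-1/(8D)}$.
For large $K$ both bounds are at most $1/4$.
Then $\|F(\omega)\|_*$ and $\|F(-\omega)\|_*$ both exceed $t$ with $P_\omega$-probability at least $1/2$.
For fixed $\omega$, the probability that both exceed $t$ is at most the product of the two probabilities plus $\alpha(k)$.
Fubini's theorem gives (i).

(ii) Let $\phi(x)=(\|x_\ell\|^{\nu/2-1}x_\ell)_\ell$.
This map is odd and $\|\phi(x)\|=\|x\|_*^{\nu/2}$.
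By the mean value theorem and H\"older's inequality,
\[
\|\phi(x)-\phi(x')\|\le(\nu/2)(\|x\|_*+\|x'\|_*)^{\nu/2-1}\|x-x'\|_* .
\]
So there is $K_1=K_1(\nu)$ such that $\|x\|_*>K_1t$ and $\|x-x'\|_*\le2t$ imply $\|\phi(x)-\phi(x')\|\le\|\phi(x)\|/2$.
The angle between the two images is then at most $\pi/6$, and a standard normal vector $\gamma$ satisfies $\gamma^T\phi(x)>0\ge\gamma^T\phi(x')$ with probability at most $1/12$.

Let $U=F(\omega)$, $U'=F(-\omega)$ and $e=P(\|U-\bar F\|_*>t)$.
For fixed $\omega$ and $\gamma$, consider
\[
G_1=\{\|U\|_*>K_1t,\ \gamma^T\phi(U)>0\},\qquad G_2=\{\gamma^T\phi(U')\le0\}.
\]
Symmetry gives $P(G_2)\ge1/2$, so $P(G_1\cap G_2)\ge P(G_1)/2-\alpha(k)$.
Average over $\omega$ and $\gamma$, and write $P_0=P(\|U\|_*>K_1t)$.
We obtain $P_0/4-\alpha(k)\le P_0/12+2e$, that is, $P_0\le6\alpha(k)+12e$.
Take $K'=K_1+1$.
\end{proof}

\begin{lemma}\label{lem:calc}
(i) Let $H:(0,\infty)\to[0,1]$ be nonincreasing, $K>1$, $u\ge0$ and $\psi,\nu>0$.
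If $H(\psi)\le K^{-\nu}/4$ and $H(Kt)\le2H(t)^2+u+(\psi/t)^\nu$ for all $t$, then $H(t)\le2u+2K^{2\nu}(\psi/t)^\nu$ for all $t$.

(ii) Let $1\le q<\nu$, and let $\psi$ be a positive nondecreasing function with $\psi(2N)\le2\psi(N)$.
Suppose that $\|Y\|_\nu\le C\psi(p)$ and $P(|Y|>t)\le C[N^{-\theta}+\{\psi(N)/t\}^\nu]$ for all $t$ and all $N=k^d$.
Then
\[
E|Y|^q\le C\sum_N\{\psi(N)N^{-\theta(1/q-1/\nu)}\}^q,
\]
where $N$ runs over the powers of $2^d$ in $[1,p]$.
If $\nu>2$ and $\psi(N)=p^{1/2}+p^{1/\nu}N^{1-1/\nu}$, this gives $\|Y\|_q\le C(p^{1/2}+p^{1-\theta(1/q-1/\nu)})$.
\end{lemma}

\begin{proof}
(i) For $t\ge\psi$ we have $2H(t)^2\le K^{-\nu}H(t)/2$.
Induction gives $H(K^j\psi)\le2u+2K^{(1-j)\nu}$ for $j\ge0$, and monotonicity does the rest.

(ii) The levels $t_N=\psi(N)N^{\theta/\nu}$ have bounded consecutive ratios, and $P(|Y|>t_N)\le CN^{-\theta}$.
Hence the part of $E|Y|^q$ below the last level is at most $C\sum_Nt_N^qN^{-\theta}$, which is the stated sum.
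By H\"older's inequality, the remaining part is at most $C\psi(p)^qp^{-\theta(1-q/\nu)}$, which is comparable to the last term.
For the special choice of $\psi$, the part $p^{1/2}$ contributes $O(p^{q/2})$.
The other part gives a geometric sum, which is either dominated by its last term or is $O\{p^{q/\nu}\log(2p)\}=O(p^{q/2})$.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $(Y_i)_{i\le p}$ be a local family in a space with a $\nu$-norm, with the same joint law as $(-Y_i)_{i\le p}$.
Write $S_J=\sum_{i\in J}Y_i$, let $S_b$ be the sum over cube $b$, and put
\[
\sigma^\nu=E\sum_\ell\Big(\sum_i\|Y_{i\ell}\|^2\Big)^{\nu/2},\qquad\mu_k^\nu=\sum_bE\|S_b\|_*^\nu .
\]
Then $P(\|\sum_iY_i\|_*>t)\le C[N^{-\theta}+\{(\sigma+\mu_k)/t\}^\nu]$ for all $k$ and $t$.
\end{lemma}

\begin{proof}
Let $H(t)$ be the maximum of $P(\|S_J\|_*>t)$ over unions $J$ of cubes of side $k$.
The adapted polynomial $F=S_{J\cap I(\omega)}/\pi_0$ has $\bar F=S_J$ and $\Gamma_b\le\sum_{b'\sim b}\|S_{b'}\|_*/\pi_0$.
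Lemma \ref{lem:split}(i) gives
\[
H(Kt/\pi_0)\le2H(t)^2+2\alpha(k)+C(\mu_k/t)^\nu .
\]
Now form $F$ with cubes of another side $k_0$.
Within each of the $3^d$ residue classes of cubes modulo $3$, the selection indicators of the cubes are independent.
The Marcinkiewicz--Zygmund inequality in each Euclidean factor, followed by the Cauchy--Schwarz inequality in each cube, gives $E\|F-\bar F\|_*^\nu\le Ck_0^{d\nu/2}\sigma^\nu$.
By Lemma \ref{lem:split}(ii),
\[
H(K't)\le6\alpha(k_0)+Ck_0^{d\nu/2}(\sigma/t)^\nu .
\]
Choosing first $k_0$ and then $C_1$ large, we get $H(C_1\sigma)\le(K/\pi_0)^{-\nu}/4$.
Apply Lemma \ref{lem:calc}(i) with $\psi=C(\sigma+\mu_k)$.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $(\xi_i)_{i\le p}$ be real, local and centered.

(i) For $\nu>2$ and $1\le q<\nu$,
\[
\Big\|\sum_i\xi_i\Big\|_q\le C(p^{1/2}+p^{1-\theta(1/q-1/\nu)})\Big(\frac1p\sum_iE|\xi_i|^\nu\Big)^{1/\nu}.
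\]

(ii) For $a\in\mathbb{R}^p$, $E|a^T\xi|\le C(1+p^{1/2-\kappa})\|a\|\max_i\|\xi_i\|_{2r}$.
\end{lemma}

\begin{proof}
By Jensen's inequality we may subtract an independent copy and assume symmetry.
For (i), normalize the last factor to one.
In Lemma \ref{lem:lin} we have $\sigma\le p^{1/2}$ and $\mu_k^\nu\le CpN^{\nu-1}$.
Also $\|\sum\xi_i\|_\nu\le p$, so Lemma \ref{lem:calc}(ii) applies.

For (ii), normalize both norms to one and take $Y_i=a_i\xi_i$ and $\nu=2r$.
Then $\sigma\le1$, $\mu_k^\nu\le\sum_b(\sum_{b(i)=b}|a_i|)^\nu\le CN^{\nu/2}$, and $\|a^T\xi\|_\nu\le p^{1/2}$.
Lemma \ref{lem:calc}(ii) with $\psi(N)=N^{1/2}$ gives $E|a^T\xi|\le C\sum_NN^{1/2-\kappa-\theta/(2r)}\le C(1+p^{1/2-\kappa})$.
\end{proof}

\section{Proof of Theorem \ref{thm:quad}}\label{app:quad}
By scaling and polarization, assume $\xi=\zeta$, $\max_i\|\zeta_i\|_{2r}\le1$ and $\|A\|\le1$.
With $\zeta^\circ=\zeta-E\zeta$, the form $\zeta^TA\zeta$ equals $\zeta^{\circ T}A\zeta^\circ+2(AE\zeta)^T\zeta^\circ$ up to a constant.
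Since $\|AE\zeta\|\le p^{1/2}$, Lemma \ref{lem:mom}(ii) handles the linear term.
Up to a constant, the quadratic term is $E\{(\zeta-\zeta')^TA(\zeta-\zeta')\mid\zeta\}$, where $\zeta'$ is an independent copy.
By Jensen's inequality, we may therefore assume that $\zeta$ is symmetric.
It then suffices to bound $E|Y_A|$, where $Y_A=\zeta^TA\zeta-\zeta'^TA\zeta'$.
Let
\[
H(t)=\sup\{P(|Y_A|>t):A=A^T,\ \|A\|\le1\}.
\]

We first subsample the form.
Let $\pi_{ij}=E(\chi_i\chi_j)$ and $A^\omega=(A_{ij}\chi_i\chi_j/\pi_{ij})$, so that $E_\omega A^\omega=A$.
The number $\pi_{ij}\ge\pi_0^2$ depends only on $b(i)-b(j)$, and equals $\pi_0^2$ except for $5^d$ values of this difference.
The part of $A$ with a given difference has at most one nonzero block in each block row and column, so its norm is at most one.
Hence $\|A^\omega\|\le C_d$.
The adapted polynomial $F(\omega)=Y_{A^\omega}$ has a symmetric law for each $\omega$, and $\bar F=Y_A$.

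Next we bound the quantities $\Gamma_b$.
Let $P_b$ be the coordinate projection onto $\{i:b(i)\sim b\}$, and let $B$ be $A^\omega$ evaluated at $\omega_b=1$.
At $\omega_b=-1$ the matrix becomes $(I_p-P_b)B(I_p-P_b)$.
The difference between the two forms in $\zeta$ is $2\zeta^TP_bB\zeta-\zeta^TP_bBP_b\zeta$.
Its absolute value is at most $2\|P_b\zeta\|\|P_bB\zeta\|+C\|P_b\zeta\|^2$.
As $E_\omega\|P_bB\zeta\|^2\le2E_\omega\|P_bA^\omega\zeta\|^2$, we obtain
\[
\Gamma_b\le C(\zeta^TG_b\zeta+\zeta'^TG_b\zeta'),\qquad G_b=P_b+E_\omega(A^\omega P_bA^\omega).
\]
Because $\sum_bP_b=3^dI_p$, at most $3^dp$ of the $G_b$ are nonzero, and
\[
\sum_bG_b\preceq CI_p,\qquad\tr G_b\le CN,\qquad\sum_b\tr G_b\le Cp .
\]
Apply Lemma \ref{lem:lin} with $\nu=2r$ to $Y_i=(\zeta_iG_b^{1/2}e_i)_b$, where $e_i$ is the $i$-th basis vector.
Here $\|\sum_iY_i\|_*^{2r}=\sum_b(\zeta^TG_b\zeta)^r$.
Minkowski's inequality gives $\sigma^{2r}\le C\sum_b(\tr G_b)^r\le CpN^{r-1}$.
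If $x$ is the restriction of $\zeta$ to one cube, the corresponding partial sum has squared norm at most $\sum_bx^TG_bx\le C\|x\|^2$.
Thus $\mu_k^{2r}\le CpN^{r-1}$ as well.
Uniformly in $A$ and $k$, it follows that
\begin{equation}\label{eq:infl}
P\Big(\sum_b\Gamma_b^r>t^r\Big)\le C(N^{-\theta}+pN^{r-1}t^{-r}).
\end{equation}

Lemma \ref{lem:split}(i), the bound $\|A^\omega\|\le C_d$ and \eqref{eq:infl} give a constant $K_2>1$, depending only on $d$, such that
\begin{equation}\label{eq:rec}
H(K_2t)\le2H(t)^2+CN^{-\theta}+CpN^{r-1}t^{-r}.
\end{equation}
To start this recursion, use cubes of side $k_1$, with $N_1=k_1^d$.
By the Efron--Stein and H\"older inequalities,
\[
\var_\omega F\le\sum_b\Gamma_b^2\le(3^dp)^{1-2/r}\Big(\sum_b\Gamma_b^r\Big)^{2/r}.
\]
Take $t=\lambda p^{1/r}$ in \eqref{eq:infl}.
Outside the event there, $\var_\omega F\le3^d\lambda^2p$, so
\[
P(|F-\bar F|>\lambda^2p^{1/2})\le C(N_1^{-\theta}+N_1^{r-1}\lambda^{-r})+3^d\lambda^{-2}.
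\]
Choose first $k_1$ and then $\lambda$ large.
Lemma \ref{lem:split}(ii) gives $H(Cp^{1/2})\le K_2^{-r}/4$.
By \eqref{eq:rec} and Lemma \ref{lem:calc}(i),
\[
H(t)\le C[N^{-\theta}+\{(p^{1/2}+p^{1/r}N^{1-1/r})/t\}^r]
\]
for all $k$ and $t$.
Since $\|Y_A\|_r\le Cp$, Lemma \ref{lem:calc}(ii) with $q=1$ and $\nu=r$ finishes the proof. \qed

\section{Proofs of Theorems \ref{thm:un} and \ref{thm:pre}}\label{app:up}
By Condition \ref{c:mom}(ii),
\[
S:=W^TAW=\cB^TM\cB+\tau\Psi+R,\qquad M=E(X^TAX),\quad\tau=\tr(A\Sigma),\quad R=S-ES .
\]
Put $\mu=\lambda_{\min}(M)$.

\begin{lemma}\label{lem:pert}
There are $c,C>0$, depending only on $\beta$ and $\Lambda$, with the following property.
If $\|R\|<c\min(\mu,\tau)$, then $\hat\beta(A)$ is well defined, $|\hat\lambda-\tau|\le C\|R\|$, and $\|\hat\beta(A)-\beta\|\le C\|R\|/\mu$.
\end{lemma}

\begin{proof}
The kernel of $\cB$ is spanned by $v=(-\beta^T,1)^T$, and $v^T\Psi v\ge1$.
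Hence $\cB^T\cB+\Psi\succeq c_1I_{m+1}$ for some $c_1>0$, and $S$ is positive definite if $c\le c_1$.
Then $\hat\lambda=\max\{\lambda:S\succeq\lambda\Psi\}$.
Testing with $v$ gives $\hat\lambda\le\tau+C\|R\|$.
With $x=\|R\|/c_1\le\mu$, we have $S-(\tau-x)\Psi\succeq x(\cB^T\cB+\Psi)+R\succeq0$, so $\hat\lambda\ge\tau-x$.
Consequently $Z^TAZ-\hat\lambda\Lambda=M+O(\|R\|)$ and $Z^TAy=M\beta+O(\|R\|)$.
For small $c$ the first matrix has an inverse of norm at most $2/\mu$, and the claim follows.
\end{proof}

For Theorem \ref{thm:un}, scale $A$ so that $\|A\|=1$.
Condition \ref{c:des} gives $\min(\mu,\tau)\ge cp$ for large $p$.
Theorem \ref{thm:quad}, applied to the columns of $W$, gives $E\|R\|\le C(p^{1/2}+p^{1-\kappa})$.
If $\kappa<1/2$, fix $\eta>0$ and split each entry of $W$ into a uniformly bounded part and a part of $L^{2r}$ norm at most $\eta$.
The terms involving a part of the second kind contribute at most $C\eta p^{1-\kappa}$.
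By Theorem \ref{thm:quad} with $2r$ in place of $r$, the bounded parts contribute $O(p^{1/2}+p^{1-\kappa-\theta/(2r)})$.
Hence $E\|R\|=o(p^{1-\kappa})$ in this case.
Lemma \ref{lem:pert} gives Theorem \ref{thm:un}.

For Theorem \ref{thm:pre}, $A=\Sigma^{-1}$ has bounded norm, $\tau=p$, and $\|R\|=O_P(p^{1/2})$ because $\kappa\ge1/2$.
For $x=Xu$ with $\|u\|=1$, the Cauchy--Schwarz inequality gives $\{E(x^Tx)\}^2\le E(x^T\Sigma^{-1}x)E(x^T\Sigma x)$.
Therefore $\mu\ge cp^2/T$ for large $p$, where
\[
T=\tr E(X^T\Sigma X)=\sum_{l=1}^mE\Big(\sum_{i=1}^pX'_{il}\varepsilon_i\Big)^2
\]
and $X'$ is an independent copy of $X$.
The variables $X'_{il}\varepsilon_i$ are centered and local for the paired field, and their absolute $2r$-th powers are uniformly integrable.
Lemma \ref{lem:mom}(i) with $q=2$ and $\nu=2r$ gives $T=O(p+p^{2-\kappa})$.
If $\kappa<1$, truncating and recentering these variables, with $\nu=4r$ for the bounded part, gives $T=o(p^{2-\kappa})$.
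Thus $\mu\ge cp$ if $\kappa\ge1$, and $\mu/p^\kappa\to\infty$ if $\kappa<1$.
Lemma \ref{lem:pert} gives Theorem \ref{thm:pre}. \qed

\section{Proofs of Theorems \ref{thm:low} and \ref{thm:lowpre} and Example \ref{ex}}\label{app:low}
The constructions hide part of a moment in a rare event, a device going back to \citet{BaSa}.
We divide the indices into independent blocks $B_j$.
Block $j$ carries a Bernoulli variable $R_j$ with mean $\varrho_j$, where $\sum_j\varrho_j<\infty$, and its observations are independent given $R_j=0$.
Conditionally on $R_j=0$ for all blocks of diameter at least $k$, any two sets at distance at least $k$ are independent.
This conditioning changes each probability by at most the sum of the corresponding $\varrho_j$, so
\begin{equation}\label{eq:rare}
\alpha(k)\le3\sum_{j:\operatorname{diam}B_j\ge k}\varrho_j .
\end{equation}
For $i\in B_j$, the error $\cE_i$ will be centered normal given $R_j$.
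Its covariance will be at most $I_2$ if $R_j=0$, and at most $C(1+\Delta_j/\varrho_j)I_2$ if $R_j=1$, for numbers $\Delta_j$ specified below.
The event $R_j=1$ then contributes at most $C(\varrho_j+\Delta_j^r\varrho_j^{1-r})$ to $E\|\cE_i\|^{2r}$.
Hence the errors satisfy Condition \ref{c:mom}(i) provided that
\begin{equation}\label{eq:ui}
\Delta_j^r\varrho_j^{1-r}\to0 .
\end{equation}

For the two theorems, we may increase $\eta_p$ so that $\eta_p\ge1/\log(p+1)$.
Take
\[
B_j=\{i:2^{j-1}\le i<2^j\},\qquad\varrho_j=c2^{-j\theta},\qquad\Delta_j=c2^{-j\kappa}\sup_{p\ge2^{j-1}}\eta_p^{1/2},
\]
with $c>0$ small.
The diameter of $B_j$ is $O(2^{j/d})$, so \eqref{eq:rare} gives Condition \ref{c:mix}.
Relation \eqref{eq:ui} holds because $\kappa r=\theta(r-1)$.
Let $J=J(p)$ be the block containing $p$.
Then
\begin{equation}\label{eq:Delta}
\Delta_{j+1}\le2^{-\kappa}\Delta_j,\qquad c2^{-\kappa}\eta_p^{1/2}p^{-\kappa}\le\Delta_J=o(p^{-\kappa}).
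\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:low}]
For a sequence of signs $\sigma=(\sigma_l)$, put
\[
\gamma=1+\sum_{l\ge1}\sigma_l\Delta_l,\qquad\gamma_j=1+\sum_{l<j}\sigma_l\Delta_l,\qquad G(x)=\begin{pmatrix}x^2&x\\x&1\end{pmatrix}.
\]
Let $C_2=4/(1-2^{-\kappa})$.
Choose $c$ so that $\sum\varrho_j\le1/3$ and $C_2\Delta_1\le1/4$.
Then $\gamma,\gamma_j\in[1/2,3/2]$, and $\|G(\gamma)-G(\gamma_j)\|\le4|\gamma-\gamma_j|\le C_2\Delta_j$.
Therefore
\[
M_j=G(\gamma)-G(\gamma_j)+C_2\Delta_jI_2\quad\text{satisfies}\quad0\preceq M_j\preceq2C_2\Delta_jI_2\preceq I_2/2 .
\]
Let $\beta=1/\gamma$, and let the $X_i$ be independent $N(0,\gamma^2)$ variables, independent of all the errors and the $R_j$.
Given the $R_j$, let the errors be independent with
\begin{equation}\label{eq:err}
\cE_i\sim N\{0,I_2+(R_j/\varrho_j-1)M_j\}\qquad(i\in B_j).
\end{equation}
They are uncorrelated and have covariance $I_2$, so Conditions \ref{c:mom}--\ref{c:mix} hold with $\Sigma=I_p$.
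The lower right entry of $M_j$ does not depend on $\sigma$, and hence neither does the law of $(\varepsilon_i)$.

With probability at least $2/3$, all the $R_j$ vanish.
Given this event, the rows of $W$ are independent, and those in block $j$ have law $N\{0,G(\gamma_j)+(1-C_2\Delta_j)I_2\}$.
The conditional law of the first $p$ rows thus does not depend on $\sigma_J$.
Flipping $\sigma_J$ changes $\beta$ by at least $8\Delta_J/9$, so no number is within $\Delta_J/3$ of both values.
Averaging over independent fair signs gives
\[
E_\sigma P_\sigma(|\tilde\beta_p-\beta|>\Delta_J/3)\ge1/3\quad\text{for every }p .
\]
By the reverse Fatou lemma, some $\sigma$ has $\limsup_pP_\sigma(|\tilde\beta_p-\beta|>\Delta_J/3)\ge1/3$.
Finally, $\Delta_J/3\ge\eta_pp^{-\kappa}$ for large $p$ by \eqref{eq:Delta}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lowpre}]
Let $X_i=1$ and $\beta=0$.
For $i\in B_j$, let $\cE_i=\zeta_i+R_j(\Delta_j/\varrho_j)^{1/2}\xi_j$, where the $\zeta_i$ and $\xi_j$ are independent $N(0,I_2)$ vectors, independent of the $R_j$.
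Let $n_j$ be the number of indices $i\le p$ in $B_j$.
Then $\Sigma$ is block diagonal with blocks $I_{n_j}+\Delta_j\mathbf{1}\mathbf{1}^T$, and Conditions \ref{c:mom}--\ref{c:mix} hold.
For any weighting matrix,
\begin{equation}\label{eq:explicit}
\hat\beta(A)=\frac{2U}{T+(T^2+4U^2)^{1/2}},\qquad U=Z^TAy,\quad T=Z^TAZ-y^TAy .
\end{equation}
Almost surely only finitely many $R_j$ are nonzero.
For $A=I_p$, it follows that $T/p\to_P1$ and $U=\sum_i(1+\zeta_{i1})\zeta_{i2}+O_P(1)$.
This gives the limit $N(0,2)$.

Now let $A=\Sigma^{-1}$.
We have $0\preceq A\preceq I_p$, the rank of $I_p-A$ is $O(\log p)$, and
\[
X^TAX=\sum_{j\le J}\frac{n_j}{1+n_j\Delta_j}\le\sum_{j\le J}\frac1{\Delta_j}\le\frac C{\Delta_J}.
\]
Write $W=\zeta+(f_1,f_2)$, where $\zeta$ has rows $\zeta_i^T$.
The columns $f_1,f_2$ are independent of $\zeta$, with $f_1^TAf_1=O_P(\Delta_J^{-1})$ and $f_2^TAf_2=O_P(1)$.
Given them, each entry of $f_l^TA\zeta$ is centered with variance at most $f_l^TAf_l$.
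Thus
\[
U=\sum_i\zeta_{i1}\zeta_{i2}+O_P(\log p+\Delta_J^{-1/2}),\qquad
T=\sum_i(\zeta_{i1}^2-\zeta_{i2}^2)+O_P(\log p+\Delta_J^{-1}).
\]
Since $\kappa<1$, \eqref{eq:Delta} gives $p^{-1/2}U\to_dN(0,1)$.
If $\kappa\ge1/2$, then $T=O_P(\Delta_J^{-1})$, and \eqref{eq:explicit} gives
\[
1/|\hat\beta(A)|\le1+|T/U|=O_P(p^{-1/2}\Delta_J^{-1})=O_P(\eta_p^{-1/2}p^{\kappa-1/2}).
\]
This proves (i).
If $\kappa<1/2$, then $\Delta_J^{-1}=o(p^{1/2})$, so $(T,2U)/(2p^{1/2})\to_dN(0,I_2)$.
By \eqref{eq:explicit}, $\hat\beta(A)$ is the tangent of half the polar angle of this vector.
The angle is asymptotically uniform on $(-\pi,\pi)$, which proves (ii).
\end{proof}

\begin{proof}[Construction for Example \ref{ex}]
Increasing $\kappa$ if necessary, assume $\kappa\ge1/2$.
As $\theta<r/(r-2)$, there is an integer $\ell\ge2$ with $(\ell-1)r>(1+\ell\theta)(r-2)$.
Take
\[
B_j=\{i:(j-1)^\ell<i\le j^\ell\},\qquad\varrho_j=j^{-1-\ell\theta}/4,\qquad\Delta_j=(\varrho_j/|B_j|)^{1/2}.
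\]
Let $\beta=1$, let the $X_i$ be independent $N(0,1)$ variables, and use \eqref{eq:err} with $M_j=\diag(0,\Delta_j)$.
Then \eqref{eq:rare} gives Condition \ref{c:mix}, and the choice of $\ell$ gives \eqref{eq:ui}.
Write $v_j=1+(R_j/\varrho_j-1)\Delta_j$.
Given the $R_j$, the $g_i$ are independent, with mean $v_j-1$ and variance $6+4v_j+2v_j^2$ in block $j$.
Also $Ev_j=1$ and $\var v_j=(1-\varrho_j)/|B_j|\to0$.
Hence $V_{p,L}\to12$ for each $L$.
The conditional means in a complete block add $(1-\varrho_j)|B_j|$ to the variance of the sum, and those in the last, incomplete block add $o(p)$.
So $V_g=13$, and Theorem \ref{thm:clt} gives the stated limit law.
\end{proof}

\section{Proofs of Theorems \ref{thm:clt} and \ref{thm:hac}}\label{app:inf}

\begin{lemma}\label{lem:clt}
Assume Condition \ref{c:mix} with $r>2$ and $\kappa\ge1/2$.
For each $p$, possibly along a subsequence, let $(\xi_i)_{i\le p}$ be a real, centered, local family, which may depend on $p$.
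Suppose that
\begin{equation}\label{eq:aui}
\lim_{M\to\infty}\limsup_{p\to\infty}\frac1p\sum_iE(|\xi_i|^r;|\xi_i|>M)=0 .
\end{equation}
Define $v_{p,L}$ as in \eqref{eq:VL} with $\xi_i$ in place of $g_i$, and suppose that $v_{p,L}\to v_L$ for each $L$.
Then $v=\lim_Lv_L$ exists and is finite, and $T_p=p^{-1/2}\sum_i\xi_i\to_dN(0,v)$.
If $\kappa\ge(r-1)/(r-2)$, then also $ET_p^2\to v$.
\end{lemma}

\begin{proof}
We first show that $|T_p|^q$ is uniformly integrable, for large $p$, if $q\in\{1,2\}$ and $\theta(1/q-1/r)\ge1/2$.
For $q=1$ this inequality is $\kappa\ge1/2$, and for $q=2$ it is $\kappa\ge(r-1)/(r-2)$.
Truncate the $\xi_i$ at $M$ and recenter.
By Lemma \ref{lem:mom}(i) and \eqref{eq:aui}, the unbounded parts make an arbitrarily small contribution to $T_p$ in $L^q$ when $M$ is large.
By the same lemma with $\nu=2r$, the contribution of the bounded parts is bounded in $L^{q'}$, where $1/q'=1/q-1/(2r)$.
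Since $q'>q$, the claim follows.

Next, partition $\mathbb{R}^d$ into cubes of side $L$, shifted by $x\in[0,L)^d$.
Let $Y_b$ be the part of $T_p$ from cube $b$, and let $\tilde Y_b=Y_b-Y_b'$ be its symmetrization.
Put $v_{p,L}(x)=\sum_bEY_b^2$.
For a uniform shift $x$, we have $E_xv_{p,L}(x)=v_{p,L}$.

For fixed $L$, $\sum_bE|\tilde Y_b|^r=O(p^{1-r/2})$, so $\max_b|\tilde Y_b|\to_P0$.
Truncating each $p\tilde Y_b^2$ at $M$ changes $\sum_b\tilde Y_b^2$ by $O(M^{1-r/2})$ in $L^1$.
For every $k$, the truncated sum has variance at most $CM^2\{\alpha(k)+C_{k,L}/p\}$, by the covariance inequality for bounded variables.
Hence $\sum_b\tilde Y_b^2-2v_{p,L}(x)\to0$ in $L^1$, uniformly in $x$.
For independent fair signs $\omega_b$, this gives
\begin{equation}\label{eq:cos}
E_\omega\Big|E\exp\Big(\mathrm{i}t\sum_b\omega_bY_b\Big)\Big|^2=E\prod_b\cos(t\tilde Y_b)=\exp\{-t^2v_{p,L}(x)\}+o(1).
\end{equation}
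Khintchine's inequality and Lemma \ref{lem:mom}(i) give $E(\sum_b\tilde Y_b^2)^{1/2}\le C$.
So $v_{p,L}(x)\le C+o(1)$, with $C$ independent of $L$ and $x$.

We now remove the signs from \eqref{eq:cos}.
Delete the sites within distance $k$ of the boundary of their cube.
By Lemma \ref{lem:mom}(i), this changes any signed sum of the $Y_b$ by at most $Ce(x)^{1/r}$ in $L^1$.
Here $e(x)$ is the sum of $E|\xi_i|^r/p$ over the deleted sites, and $E_xe(x)\le Ck/L$.
Fix $\omega$, and let $U$ and $U'$ be the remaining sums over the cubes of each sign.
Both $|Ee^{\mathrm{i}t(U+U')}|$ and $|Ee^{\mathrm{i}t(U-U')}|$ are within $16\alpha(k)$ of $|Ee^{\mathrm{i}tU}||Ee^{\mathrm{i}tU'}|$.
Writing $\varphi_p(t)=Ee^{\mathrm{i}tT_p}$, we obtain
\[
\limsup_pE_x\big||\varphi_p(t)|^2-\exp\{-t^2v_{p,L}(x)\}\big|\le64\alpha(k)+C|t|(k/L)^{1/r}.
\]
With $k=\lfloor L^{1/2}\rfloor$, the right side tends to zero as $L\to\infty$.
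Take $t=1$ and compare two independent shifts.
Since $v_{p,L}(x)\le C+o(1)$, we get $\lim_L\limsup_pE_x|v_{p,L}(x)-v_{p,L}|=0$.
Therefore $\lim_L\limsup_p\big||\varphi_p(t)|^2-e^{-t^2v_L}\big|=0$ for every $t$.
It follows that the bounded sequence $v_L$ has a limit $v$, and that $|\varphi_p(t)|^2\to e^{-t^2v}$.

If $T$ is a subsequential weak limit of $T_p$ and $T'$ is an independent copy, then $T-T'\sim N(0,2v)$.
By Cram\'er's decomposition theorem, $T$ is normal with variance $v$.
Uniform integrability gives $ET=0$, and also the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Use the notation of Appendix \ref{app:up} with $A=I_p$, and let $\cL=(I_m,\Lambda\beta)$.
Since $\cB v=0$ and $\cL\Psi v=0$, the vectors $g_i=\cL W_iW_i^Tv$ are centered, where $W_i^T$ is the $i$-th row of $W$.
The variables $\|g_i\|^r$ are uniformly integrable.
Lemma \ref{lem:clt}, applied to linear combinations, shows that $V$ exists and that $p^{-1/2}\sum_ig_i\to_dN(0,V)$.
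It also gives the assertion about the variance.

The remaining step is the expansion of \citet{QCC}.
With probability tending to one, $S-\hat\lambda\Psi$ is singular and its upper left $m\times m$ block is invertible.
It then annihilates $(-\hat\beta^T,1)^T$, so
\[
\cL(S-\hat\lambda\Psi)(I_m,0)^T(\hat\beta-\beta)=\cL Sv=\sum_ig_i .
\]
By Lemma \ref{lem:pert}, the matrix on the left is $\cL\cB^TM+O(\|R\|)=p\{Q+o_P(1)\}$.
The result follows because $Q$ is invertible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hac}]
By linearity, assume $f\ge0$.
By polarization, it suffices to treat a fixed linear combination of the coordinates of $g_i$.
Denote it again by $g_i$, write $g=(g_1,\dots,g_p)^T$, and let $v_L$ and $v$ be the associated limits in Lemma \ref{lem:clt}.

The matrix $K=(\cK\{(s_i-s_j)/h_p\})$ is positive semidefinite with unit diagonal.
For $M\ge1$ and large $p$, its absolute row sums are at most $C(Mh_p)^d+p\sup_{\|x\|>M}|\cK(x)|$.
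By the Riemann--Lebesgue lemma they are uniformly $o(p)$, and so $\|K\|=o(p)$.
Theorem \ref{thm:un} gives $\|\hat g-g\|^2=O_P(p^{-1})\sum_i\|W_i\|^4=O_P(1)$.
Hence $(\hat g-g)^TK(\hat g-g)/p\to_P0$, and it suffices to prove that $g^TKg/p\to_Pv$.

For each $p$, let $a\sim N(0,K)$ be independent of the data.
We apply Lemma \ref{lem:clt} to $\xi_i=a_ig_i$, conditionally on these vectors.
The quantity $v_{p,L}$ for this family is $a^TBa/p$, where $B=(w_L(s_i-s_j)Eg_ig_j)$ has absolute row sums at most $C_L$.
Its mean tends to $v_L$, because $\cK$ is continuous, $\cK(0)=1$ and $h_p\to\infty$.
Its variance is at most $2\|B\|^2\|K\|/p\to0$.

For an integer $M\ge0$, let $u_M(x)=|x|^r1(|x|>M)$.
Gebelein's inequality for normal pairs states that $|\cov\{u_M(a_i),u_M(a_j)\}|\le|K_{ij}|\var u_M(a_1)$.
Thus $p^{-1}\sum_iu_M(a_i)\to_PEu_M(a_1)$.

Every subsequence has a further one along which these countably many limits hold almost surely.
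Along it, \eqref{eq:aui} holds almost surely, since
\[
E(|a_ig_i|^r;|a_ig_i|>M^2\mid a)\le u_M(a_i)\sup_jE|g_j|^r+|a_i|^r\sup_jE(|g_j|^r;|g_j|>M).
\]
Lemma \ref{lem:clt} and dominated convergence now give
\[
E\exp\{-t^2g^TKg/(2p)\}=E\exp(\mathrm{i}tp^{-1/2}a^Tg)\to\exp(-t^2v/2)
\]
for every $t$.
The Laplace transform of $g^TKg/p$ therefore converges to that of the constant $v$, and $g^TKg/p\to_Pv$.
\end{proof}

\end{document}
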